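# Minimax-Optimal Bayesian Optimisation with Labelling Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human expert can guide Bayesian optimisation by accepting or rejecting points, but these labels cost effort and may mislead. Xu, Adachi, Jones and Osborne showed that such advice can be used with the regret bound of GP-UCB and a number of labels sublinear in the horizon $T$. We give an algorithm for their model with three stronger guarantees. (1) Finite handover: for every continuous kernel, the number of labels is bounded independently of $T$. (2) Minimax no-harm: whatever the expert says, the regret is $O(T^{(\nu+d)/(2\nu+d)})$ for every Matérn kernel and $O(\sqrt{T(\log T/\log\log T)^d})$ for the squared exponential kernel. Both rates are optimal up to constants. For $\nu\ge2$ and for the squared exponential kernel, they improve by $\sqrt{\log T}$ on the best bounds we know of even without an expert. (3) Acceleration: a helpful expert provably lowers the regret, and for Matérn kernels we determine the trade-off between acceleration and robustness up to constants. The main tool is a packing bound for polynomial maps into Hilbert space.

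## 1 Introduction

Bayesian optimisation (BO) minimises an expensive function from noisy evaluations. In scientific applications, a domain expert can often say cheaply which designs look promising. Xu et al. [1] modelled the expert as a noisy binary labeller and proposed the algorithm COBOL. Their main result, Theorem 4.1 of [1], bounds its cumulative regret and its number of labels with probability $1-\delta$:
$$R_T=O\big(\gamma^f_T\sqrt T\big),\qquad Q^g=O\Big((\gamma_T^g)^2\log\frac{T\,\mathcal N(\mathcal B_g,1/T,\|\cdot\|_\infty)}{\delta}\Big).$$
Here $\gamma^f_T,\gamma^g_T$ are the maximum information gains [3] of the objective and expert kernels, and $\mathcal N$ is a covering number. These are the *no-harm* and *handover* guarantees.

They leave three questions. **(a) The end of the handover:** the label bound diverges with $T$, and for Matérn kernels it is shown to be sublinear only when $\nu=\Omega(d^2)$. **(b) The benchmark for harm:** the rate $\gamma_T\sqrt T$ is not optimal for the standard kernels. Even without an expert, the recent bounds of Ma and Scarlett [2, Table 1] leave a gap of $\sqrt{\log T}$ for the squared exponential (SE) kernel and for Matérn kernels with $\nu\ge2$. **(c) The value of good advice:** the theorem promises no gain from a helpful expert. The variant in [1, Appendix E] has such a gain but loses robustness, and its authors suggest that the two may be incompatible.

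**Contributions.** We answer these questions with a new algorithm.

1. **Finite handover.** The label bound does not depend on $T$. For SE and Matérn kernels it is optimal up to a constant when $\delta$ is at most the handover threshold, and up to a logarithm otherwise.
2. **Minimax no-harm.** The regret matches the minimax rate for the SE kernel and all Matérn kernels, including the dependence on $\delta$. Our optimiser also closes the two gaps above for expected regret.
3. **Optimal acceleration.** For Matérn kernels, tolerating a factor $H$ under bad advice buys a factor $H^{1+d/\nu}$ under good advice, until the regret of searching the accepted region dominates. No algorithm does better by more than a constant.

## 2 Problem Statement

We minimise $f$ over $\mathcal X\subset\mathbb R^d$ and write $f^\star=\min_{\mathcal X}f$. The assumptions are those of [1].

**Assumption 2.1.** When asked about $x$, the expert answers 'reject' with probability $1/(1+e^{-g(x)})$, conditionally on the past, and 'accept' otherwise.

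**Assumption 2.2.** $\mathcal X$ is compact and non-empty. The kernels $k_f,k_g$ are continuous, positive semidefinite and bounded by $1$. In their reproducing kernel Hilbert spaces (RKHS), $\|f\|_{k_f}\le B_f$ and $\|g\|_{k_g}\le B_g$. The latter ball is denoted $\mathcal B_g$.

**Assumption 2.3.** Evaluating $x_t$ returns $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. and $\sigma$-sub-Gaussian.

**Metrics.** The horizon $T$ is known and counts evaluations of $f$. The regret is $R_T=\sum_{t\le T}(f(x_t)-f^\star)$, and $Q^g$ is the total number of labels. Given a threshold $g_{\rm thr}\in(0,1]$, let
$$\mathcal X^g_0=\{x\in\mathcal X:g(x)\le0\},\qquad \mathcal X^g=\{x\in\mathcal X:g(x)\le g_{\rm thr}\}.$$
The expert is *helpful* if $\mathcal X_0^g$ contains a minimiser of $f$.

A label bound alone could be met by ignoring the expert. We therefore require the labels to yield an estimate $\hat g$ with $\|\hat g-g\|_\infty\le g_{\rm thr}/2$. This gives intervals of width $g_{\rm thr}$ on all of $\mathcal X$, which is the width at which COBOL stops asking.

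**Notation.** After rescaling the observations we assume $B_f,\sigma\le1$, so $|f|\le1$. Let $\gamma_t(A)$ be the supremum of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $t$ points of $A$, with repetitions allowed, and let $\gamma_t=\gamma_t(\mathcal X)$. Let $\mathcal N(A,h)$ be the least number of Euclidean balls of radius $h$ that cover $A$. Put
$$L=\lceil\log(36/\delta)\rceil,\qquad \Lambda(t)=\frac{\log(e^et)}{\log\log(e^et)},\qquad \alpha=\frac{\nu}{2\nu+d}.$$
Unspecified constants may depend on $d,\mathcal X,B_f,B_g,\sigma$ and the kernels. They never depend on $T,\delta,g_{\rm thr},f,g$ or the trust weight $\eta$ introduced below.

## 3 Confidence Sets of the Surrogate Models

### 3.1 Surrogate Model of the Objective $f$: Blockwise Gaussian Process Bounds

**Definitions.** Let $\phi(x)=k(x,\cdot)$. A *design* $W$ is a finite list of points of $\mathcal X$, possibly with repetitions. Put
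$$V=I+\sum_{z\in W}\phi(z)\otimes\phi(z),\qquad \psi(x)=V^{-1/2}\phi(x),$$
$$\sigma_W(x)=\|\psi(x)\|,\qquad \rho_W(x,x')=\|\psi(x)-\psi(x')\|.$$
These are the Gaussian process posterior standard deviations of $f(x)$ and $f(x)-f(x')$. Neither increases when points are added to $W$. If $\bar y_z$ is the mean observation at entry $z$, the posterior mean is $\mu(x)=\langle\psi(x),\sum_{z\in W}\bar y_z\psi(z)\rangle$.

Since $\sum_{z\in W}\psi(z)\otimes\psi(z)\preceq I$, the average of $\psi$ over any $n$ entries has norm at most $n^{-1/2}$. Hence
$$\sigma_W(x)\le r+n^{-1/2}\quad\text{if $n$ entries of $W$ lie within $\rho_W$-distance $r$ of $x$.}\tag{1}$$
A set is *$r$-separated* if its pairwise distances are at least $r$.

**Definition 3.1.** A kernel is *regular*, with integer exponent $p\ge1$ and profile $D(A,s)\ge1$, if the following holds for all designs $W$, non-empty $A\subset\mathcal X$ and $s,u\in(0,1]$. Every subset of $\{x\in A:\sigma_W(x)\le s\}$ that is $us$-separated in $\rho_W$ has at most $D(A,s)u^{-p}$ points. We require $D$ to be non-decreasing in $A$ and non-increasing in $s$.

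The bound must hold for every design, because adaptive sampling can produce very irregular ones. The next lemma provides this uniformity. It assumes nothing about the location of the points or the dimension of the target space.

**Lemma 3.2 (Polynomial packing).** *Let $P$ be a polynomial map of degree at most $n$, where $n\ge1$, from $\mathbb R^d$ to a real Hilbert space. Let $u\in(0,1]$. If $x_1,\dots,x_K$ satisfy $\|P(x_i)\|\le1$ and $\|P(x_i)-P(x_j)\|\ge u$ for $i\ne j$, then $K\le2(7dn/u^2)^d$.*

**Lemma 3.3 (Standard kernels).** *The linear, SE and Matérn ($\nu>0$) kernels are regular, with respective profiles*
$$D(A,s)=C,\qquad D(A,s)=C\Lambda(1/s)^d,\qquad D(A,s)=C\,\mathcal N(A,s^{1/\nu}).$$

Regularity gives confidence bounds with no factor $\log D$, provided that we ask only for averages over blocks.

**Lemma 3.4 (Blockwise confidence bound).** *Let $k$ be regular and put $a=2p+7$. Let $F\subset A$ be finite and non-empty, with $\sigma_W\le s\le1$ on $F$. Then $F$ has a partition, determined by $k,F,W,s$, into at most $2\cdot16^pD(A,s)$ blocks of $\rho_W$-diameter at most $s/4$, with the following property.*

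*Let $\|h\|_k\le1$, and observe $h$ at each entry of $W$ a total of $m\ge1$ times with independent $1$-sub-Gaussian noise. Put $E_b=\max_{x\in b}|\mu(x)-h(x)|$. For every fixed non-empty family $\mathcal I$ of blocks and every $t\ge1$,*
$$\mathbb P\Big(\frac1{|\mathcal I|}\sum_{b\in\mathcal I}E_b>ast\Big)\le e^{-mt}.$$

The proofs are in Appendices A and B.

### 3.2 Surrogate Model of the Expert Function $g$: Unbiased Scores

We remove the sigmoid link by inverse binomial sampling [6, 7]. Ask about $x$ until the answer changes, and let $K$ be the length of the initial run of equal answers. The *score* is $Y=\pm\sum_{j\le K}1/j$, with the plus sign for a run of rejections. Its mean is exactly $g(x)$. Kernel regression on scores, collected on a design chosen in advance, gives the following.

**Lemma 3.5 (Elicitation).** *The procedure of Appendix C returns a continuous $\hat g$ such that, with probability at least $1-2e^{-L}$, we have $\|\hat g-g\|_\infty\le g_{\rm thr}/2$ and $Q^g\le\mathsf Q$. Here*
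$$\mathsf Q=\begin{cases}O\big(g_{\rm thr}^{-2}\,D\,(L+\log D)\big),\quad D=D_g(\mathcal X,c_g\,g_{\rm thr}),&\text{if $k_g$ is regular},\\[2pt] O\big(g_{\rm thr}^{-2}\,\gamma^g_{N}(\gamma^g_{N}+L)\big),&\text{otherwise},\end{cases}\tag{2}$$
*where $c_g>0$ is a constant and the integer $N$ depends only on $k_g,\mathcal X,B_g$ and $g_{\rm thr}$.*

## 4 Algorithm and Theoretical Guarantees

### 4.1 Removing the Logarithm via Block Elimination

Elimination algorithms usually compare each point with the smallest estimated value. This needs all estimates to be accurate at once, which costs a logarithm. Algorithm 1 instead compares with a value that it has actually achieved. It then needs accuracy only in the block of the minimiser and on average over the blocks.

**Algorithm 1 (Block elimination).** *Input:* a non-empty compact $A\subset\mathcal X$, an accuracy $\Delta=2^{-J}$ and an integer $L\ge1$.

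Choose a finite $F_0\subset A$ such that every point of $\phi(A)$ is within $\Delta$ of $\phi(F_0)$. Let $W_0$ be empty. For $j=0,\dots,J$, put $s_j=2^{-j}$ and $L_j=L+J-j$, and do the following.

1. **Partition.** Split $F_j$ into $M_j$ blocks by Lemma 3.4, applied with $W_j$ and $s_j$.
2. **Estimate.** Evaluate each entry of $W_j$ afresh $L_j$ times, and compute the posterior mean $\mu_j$. The *leader* $z_b$ of block $b$ is a minimiser of $\mu_j$ on $b$.
3. **Contest.** Evaluate each leader once. Then repeatedly evaluate a leader minimising $\bar y_b-L_j/(s_jN_b)$, where $N_b$ and $\bar y_b$ are the number and mean of its observations in this contest. If $j=J$, continue until the horizon. Otherwise stop after $n_j=M_jL_j/s_j^2$ evaluations in total, and let $\theta_j$ be their mean observation.
4. **Eliminate.** Keep block $b$ if $\mu_j(z_b)\le\theta_j+(a+2)s_j$ or $N_b\ge n_j/(2M_j)$. Let $F_{j+1}$ be the union of the kept blocks. Form $W_{j+1}$ by appending $16/s_j^2$ copies of each kept leader to $W_j$.

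The second rule in step 4 keeps at least one block. By (1), $\sigma_{W_{j+1}}\le s_j/4+s_j/4=s_{j+1}$ on $F_{j+1}$, so step 1 is always valid.

**Theorem 4.1.** *Let $k_f$ be regular and put $R^A_t=\sum_{i\le t}(f(x_i)-\min_Af)$. There is an explicit constant $C_p$, depending only on $p$, such that with probability at least $1-10e^{-L}$ Algorithm 1 satisfies*
$$R_t^A\le C_p\Big(\frac{D_f(A,\Delta)L}{\Delta}+t\Delta\Big)\quad\text{for all }t.$$
*The same bound holds for $\mathbb E R^A_t$.*

The proof is in Appendix D. Take $L=1$, optimise $\Delta$, and combine with the lower bounds in [2, Table 1]. The minimax expected regret on $[0,1]^d$ under Gaussian noise is then
$$\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big)\ \text{ for every Matérn kernel},\qquad \Theta\Big(\sqrt{T(\log T/\log\log T)^d}\Big)\ \text{ for the SE kernel}.$$

### 4.2 Collaborative Algorithm and Theoretical Guarantee

**Algorithm.** If $k_f$ is regular, let $\mathrm{Opt}(A,t)$ be Algorithm 1 with the accuracy that attains
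$$\mathsf R(A,t)=C_p\min_{\Delta\in\{1,\frac12,\frac14,\dots\}}\Big(\frac{D_f(A,\Delta)L}{\Delta}+t\Delta\Big).\tag{3}$$
Otherwise let $\mathrm{Opt}(A,t)$ be IGP-UCB on $A$. By [4, Theorem 3], its regret over $t$ steps is, with probability at least $1-e^{-L}$, at most
$$\mathsf R(A,t)=C\sqrt{t\,(1+\gamma^f_t(A))(L+\gamma^f_t(A))},\tag{4}$$
where we take the absolute constant $C\ge8$.

**Algorithm 2 (Elicit, audit, trust).** *Input:* $T,\delta,g_{\rm thr}$ and a trust weight $\eta\ge1$. Put $n=\lceil T/\eta^2\rceil$ and $\kappa=T\sqrt{2L/n}$. The algorithm ends after $T$ evaluations.

1. **Elicit.** Compute $\hat g$ by Lemma 3.5 and put $\hat A=\{x\in\mathcal X:\hat g(x)\le g_{\rm thr}/2\}$. The expert is not consulted again.
2. **Audit.** Run $\mathrm{Opt}(\mathcal X,n)$ for $n$ evaluations. Let $\theta$ be their mean observation.
3. **Trust.** If $\hat A\neq\emptyset$, run $\mathrm{Opt}(\hat A,T)$ until the sum of $y_t-\theta$ over this step exceeds $\mathsf R(\mathcal X,T)+2\kappa$.
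4. **Fall back.** Spend any remaining evaluations on $\mathrm{Opt}(\mathcal X,T)$.

**Theorem 4.2 (Main theorem).** *Under Assumptions 2.1–2.3, with probability at least $1-\delta$, Algorithm 2 satisfies all of the following.*

*(a) Finite handover: $\|\hat g-g\|_\infty\le g_{\rm thr}/2$ and $Q^g\le\mathsf Q$, where $\mathsf Q$ is given by (2) and does not depend on $T$.*

*(b) No harm: whether or not the expert is helpful,*
$$R_T\le\frac{2T}{n}\,\mathsf R(\mathcal X,n)+2\,\mathsf R(\mathcal X,T).$$

*(c) Acceleration: if the expert is helpful, then every evaluation after the first $n$ lies in $\mathcal X^g$, and*
$$R_T\le\mathsf R(\mathcal X,n)+\mathsf R(\mathcal X^g,T).$$

The proof is in Appendix E. With (4), the bound in (b) is at most $2(\eta+1)\mathsf R(\mathcal X,T)$. Thus for arbitrary kernels we retain the regret order of [1] and add (a) and (c). For the three kernels considered in [1], both bounds improve in order.

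**Table 1.** Kernel-specific upper bounds, up to constants, for fixed $\eta$ and $T\ge\eta^2L$. The rows for [1] suppress the dependence on $\delta$ and $g_{\rm thr}$, and their Matérn entries assume $\nu=\Omega(d^2)$. Ours hold for all $\nu>0$.

| Metric | Linear | Squared exponential | Matérn |
|---|---|---|---|
| $R_T$ in [1] | $\sqrt T\log T$ | $\sqrt T(\log T)^{d+1}$ | $T^{\frac{2\nu+3d}{4\nu+2d}}(\log T)^{2\alpha}$ |
| $\mathbb ER_T$ in [2], no expert | – | $\sqrt{T\Lambda(T)^d\log T}$ | $T^{1-\alpha}$, times $\sqrt{\log T}$ if $\nu\ge2$ |
| **$R_T$ here** | $\sqrt{TL}$ | $\sqrt{TL\,\Lambda(T/L)^d}$ | $T^{1-\alpha}L^\alpha$ |
| $Q^g$ in [1] | $(\log T)^3$ | $(\log T)^{3(d+1)}$ | $T^{\frac{2d(d+1)}{2\nu+d(d+1)}+\frac d\nu}(\log T)^3$ |
| **$Q^g$ here** | $g_{\rm thr}^{-2}L$ | $g_{\rm thr}^{-2}\Lambda(g_{\rm thr}^{-1})^d\,(L+\log\Lambda(g_{\rm thr}^{-1}))$ | $g_{\rm thr}^{-2-d/\nu}(L+\log g_{\rm thr}^{-1})$ |

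### 4.3 Matching Lower Bounds

In this subsection $\mathcal X=[0,1]^d$, the noise is Gaussian with variance $\sigma^2$, $\delta\le1/4$, and each kernel is SE or Matérn with the profile of Lemma 3.3.

Fix an algorithm and an expert $g$. Let $R_{\rm adv}$ be the least number such that $\mathbb P(R_T\le R_{\rm adv})\ge1-\delta$ whenever $\|f\|_{k_f}\le B_f$. Define $R_{\rm help}\le R_{\rm adv}$ in the same way, using only those $f$ for which $g$ is helpful.

**Theorem 4.3.** *There are constants $c,\epsilon_0>0$ such that the following hold.*

*(a) Let $g_{\rm thr}\le\epsilon_0$. Suppose that for every $g\in\mathcal B_g$, with probability at least $1-\delta$, a procedure uses at most $Q$ labels and achieves $\|\hat g-g\|_\infty\le g_{\rm thr}/2$. Then $Q\ge c\,g_{\rm thr}^{-2}D_g(\mathcal X,g_{\rm thr})L$.*

*(b) Let $\mathcal X_0^g\ne\emptyset$. For every algorithm, even one that knows $g$, and every $\epsilon\in(0,\epsilon_0]$,*
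$$R_{\rm adv}\ge c\,T\epsilon\qquad\text{or}\qquad R_{\rm help}\ge c\,D_f(\mathcal X,\epsilon)L/\epsilon.$$
*In particular, our SE and Matérn regret rates in Table 1 are optimal once $T/L$ exceeds a constant.*

Part (a) matches Table 1 up to a constant whenever $\delta\le g_{\rm thr}$. Part (b) leads to the price of acceleration.

**Corollary 4.4 (Acceleration versus robustness).** *Let $k_f$ be Matérn and put $R^\star_T=T^{1-\alpha}L^\alpha$. Fix $H\ge1$, $\delta$, $g_{\rm thr}$ and an expert with $\mathcal X^g_0\ne\emptyset$. For all sufficiently large $T$, Algorithm 2 with $\eta^{2\alpha}=H$ has*
$$R_{\rm adv}\le CH\,R_T^\star,\qquad R_{\rm help}\le C\big(H^{-1-d/\nu}+\operatorname{vol}(\mathcal X^g)^\alpha\big)R^\star_T,$$
*while every algorithm with $R_{\rm adv}\le HR^\star_T$ has*
$$R_{\rm help}\ge c\big(H^{-1-d/\nu}+\operatorname{vol}(\mathcal X_0^g)^\alpha\big)R^\star_T.$$
*The constants do not depend on $H$, $g$ or $g_{\rm thr}$.*

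The two volumes agree in the limit $g_{\rm thr}\to0$. The proofs are in Appendix F.

### 4.4 Related Works

**Human-AI collaborative BO.** The model, the notions of no-harm and handover, and the set $\mathcal X^g$ come from [1]. Robustness to a misleading belief is also studied in [8, 9, 10]. The goal of a query count independent of the horizon is familiar from KWIK learning [11].

**Kernelised bandits.** Regret $\sqrt{T\gamma_T}$ up to logarithms is attained in [12, 13, 14], from which we take the use of fixed designs and separate samples across phases. The sharpest kernel-specific comparison we know is [2]. For linear bandits, log-free elimination is established in [15], so we claim no novelty for the linear regret rate. The lower bounds without an expert are due to [16, 17, 18, 2], and Appendix F adapts the bump and change-of-measure arguments of [16, 17].

**Trade-offs in bandits.** Pareto frontiers are known for favoured arms [19], for unknown smoothness [20] and for best-arm identification with advice [21]. The exponent $1+d/\nu$ in Corollary 4.4 comes from the same balance as in [20].

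**Techniques.** Confidence levels that relax towards the horizon come from [22, 23]. Averaging deviations over arms appears in [24], and geometric replacements for the union bound appear in [25]. Lemma 3.4 uses chaining [26]. Lemma 3.2 combines the growth of Hilbert functions (compare [27]), the reweighting of Barthe and Forster [28, 29], and a commutator estimate of the kind used for Christoffel–Darboux kernels [30]. We are not aware of an earlier statement of that lemma.

## 5 Discussion

**Acceleration versus robustness.** The two can be guaranteed together, at the exchange rate of Corollary 4.4. When $\mathcal X_0^g$ has positive volume, the gain cannot change the order in $T$, as anticipated in [1, Appendix C]. This is why log-free bounds matter here: a spare logarithm would hide the whole effect.

**Scope.** Our results concern a new algorithm and do not sharpen the analysis of COBOL itself. They are theoretical, and we report no experiments. The constants grow at least exponentially in $d$ and, for the labels, in $B_g$. The expert is questioned in advance and repeatedly about the same points, so the conditional independence in Assumption 2.1 is essential.

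**Remaining gaps.** For fixed $\delta$, our upper and lower label bounds differ by a factor $\log D$. For kernels that are not regular, we do not improve the worst-case regret order of [1]. Our linear and SE profiles do not shrink with the set, so for those kernels Theorem 4.2(c) confines the search but gives no smaller regret rate.

## 6 Conclusion

A labelling expert can be released after finitely many answers, and the advice can be used at the minimax regret rate for the standard kernels. For Matérn kernels, the gain from good advice is also the best possible at each level of robustness. A natural next step is to obtain these guarantees while asking only about points that the optimiser intends to evaluate.

# Appendix

## A Proofs of Lemmas 3.2 and 3.3

### A.1 Polynomial Packing

Put $q=\lceil5dn/u^2\rceil$. For $I\subset\{1,\dots,K\}$, let $r_I(j)$ be the dimension of the space of real polynomials of degree at most $j$ restricted to $\{x_i:i\in I\}$. Then $r_I(q)\le(q+1)^d\le(7dn/u^2)^d$.

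Suppose that the lemma fails. Then there is an inclusion-minimal non-empty $I$ with $|I|\ge2r_I(q)$. Write $r=r_I(q)\ge1$. By minimality,
$$r_{I'}(q)>|I'|/2\quad\text{for every non-empty }I'\subsetneq I.\tag{5}$$
Removing one point from $I$ shows that $|I|=2r$.

**Step 1: the dimension grows slowly.** Put the monomials in graded lexicographic order. Call a monomial *standard* if its restriction to the points of $I$ is not a linear combination of restrictions of smaller monomials. There are $r_I(j)$ standard monomials of degree at most $j$. A multiple of a non-standard monomial is non-standard, so divisors of standard monomials are standard.

Consider triples $(\beta,l,b)$ where $x^\beta$ is standard of degree $j+1$, $1\le l\le d$ and $0\le b<\beta_l$. Each such $\beta$ gives $j+1$ triples. Map a triple to $(\beta',l)$, where $\beta'$ is $\beta$ with $\beta_l$ replaced by $b$. Then $x^{\beta'}$ is standard of degree at most $j$. The map is injective, because $\beta_l$ can be recovered from $|\beta|=j+1$. Hence
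$$(j+1)\big(r_I(j+1)-r_I(j)\big)\le d\,r_I(j).$$
Applying this for $j=q,\dots,q+n-1$ gives
$$r_I(q+n)-r\le r\,(e^{dn/q}-1)\le r\,(e^{u^2/5}-1)\le0.23\,u^2r.\tag{6}$$

**Step 2: balancing weights.** Fix a basis of the restricted polynomials of degree at most $q$, and let $v_i\in\mathbb R^r$ list its values at $x_i$. For $t\in\mathbb R^I$ put
$$\Phi(t)=\log\det\Big(\sum_{i\in I}e^{t_i}v_iv_i^\top\Big)-\frac12\sum_{i\in I}t_i.$$
We claim that $\Phi$ is bounded below. Relabel so that $t_1\ge\dots\ge t_{2r}$, and select a basis $\mathcal S$ from $v_1,v_2,\dots$ greedily. By (5), the first $2j-1$ vectors have rank at least $j$, so the $j$-th selected index is at most $2j-1$. Thus
$$\sum_{i\in\mathcal S}t_i\ge\sum_{j\le r}t_{2j-1}\ge\frac12\sum_it_i.$$
By the Cauchy–Binet formula, $\Phi(t)\ge\log\big(\det(v_i:i\in\mathcal S)^2\big)$. There are finitely many bases, which proves the claim.

Consequently $\nabla\Phi$ takes arbitrarily small values, for example at minimisers of $\Phi(t)+\varepsilon\|t\|^2$ as $\varepsilon\to0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto
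$$\{(e^{t_i/2}Q(x_i))_{i\in I}:\deg Q\le q\}.$$
Differentiation gives $\partial_i\Phi=\Pi_{ii}-\frac12$. So $t$ can be chosen to make every $\Pi_{ii}$ arbitrarily close to $\frac12$.

**Step 3: a commutator estimate.** Define $\Pi'$ like $\Pi$, with degree $q+n$. Let $P_l$ be the coordinates of $P$ in an orthonormal basis of the span of its coefficients, and put $X_l=\operatorname{diag}(P_l(x_i))_{i\in I}$. The matrix $\sum_lX_l^2$ is diagonal with entries at most $1$. Each $X_l$ maps the range of $\Pi$ into the range of $\Pi'$. In the Frobenius norm,
$$\|\Pi X_l-X_l\Pi\|^2=2\|(\mathrm{Id}-\Pi)X_l\Pi\|^2=2\|(\Pi'-\Pi)X_l\Pi\|^2\le2\operatorname{tr}\big((\Pi'-\Pi)X_l^2\big).$$
Summing over $l$ and using (6),
$$\sum_{i,j}\Pi_{ij}^2\,\|P(x_i)-P(x_j)\|^2\le2\operatorname{tr}(\Pi'-\Pi)\le0.46\,u^2r.$$
The left side is at least $u^2\sum_{i\ne j}\Pi_{ij}^2=u^2\sum_i\Pi_{ii}(1-\Pi_{ii})$. By Step 2, this can be made arbitrarily close to $0.5\,u^2r$, a contradiction. ∎

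### A.2 Regularity of the Standard Kernels

The quantities $\sigma_W,\rho_W$ depend only on the kernel, so we may compute them with any feature map $\phi$. Put $\epsilon=us/4$. Suppose that $A$ is covered by $N$ sets, on each of which $\|\phi-P\|\le\epsilon$ for some polynomial map $P$ of degree at most $n$.

On such a set, consider $us$-separated points with $\sigma_W\le s$. Since $V^{-1/2}$ is a contraction, their images under $V^{-1/2}P$ have norm at most $5s/4$ and are $us/2$-separated. Lemma 3.2, with $2u/5$ in place of $u$, bounds the total number of points by
$$2N(44dn/u^2)^d.\tag{7}$$

**Linear kernel.** Take $N=n=1$.

For the other two kernels use $\phi(x)=(\omega\mapsto e^{i\omega^\top x})$ in $L^2$ of the spectral measure, with the real part of the inner product. We use the bound $|e^{iy}-\sum_{j\le n}(iy)^j/j!|\le|y|^{n+1}/(n+1)!$ for real $y$.

**SE kernel.** With length-scale $\ell$, the spectral measure is Gaussian with covariance $\ell^{-2}I$. The Taylor polynomial of degree $n$ at the origin has error at most
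$$\frac{(\|x\|/\ell)^{n+1}\sqrt{(2n+1)!!}}{(n+1)!}\le\frac{(\sqrt2\|x\|/\ell)^{n+1}}{\sqrt{(n+1)!}}.$$
By Stirling's formula, this is at most $\epsilon$ on $\mathcal X$ for some $n\le C\Lambda(1/\epsilon)\le4C\Lambda(1/s)/u$. Now (7) with $N=1$ gives the claim with $p=3d$.

**Matérn kernel.** The spectral density is at most $C\|\omega\|^{-2\nu-d}$. Let $n=\lceil\nu\rceil$. On a ball with centre $z$ and radius $h$, take
$$P(x)(\omega)=\mathbf 1\{\|\omega\|\le1/h\}\;e^{i\omega^\top z}\sum_{j\le n}\frac{(i\omega^\top(x-z))^j}{j!}.$$
Integration in polar coordinates gives
$$\|\phi(x)-P(x)\|^2\le C\int_{1/h}^\infty w^{-2\nu-1}dw+C\int_0^{1/h}(wh)^{2n+2}w^{-2\nu-1}dw\le C'h^{2\nu}.$$
So $h=c(us)^{1/\nu}$ suffices for a small constant $c$. Then $N=\mathcal N(A,h)\le Cu^{-d/\nu}\mathcal N(A,s^{1/\nu})$, and (7) gives the claim with $p=\lceil2d+d/\nu\rceil$. ∎

## B Proof of Lemma 3.4

**The partition.** For $l\ge0$, let $\mathcal P_l$ be a maximal $2^{-l}s/16$-separated subset of $F$. Regularity gives $|\mathcal P_l|\le16^p2^{pl}D(A,s)$.

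Choose $l_0$ so large that each $x\in F$ is at distance zero from a point $\pi_{l_0}(x)\in\mathcal P_{l_0}$. For $l\ge1$, assign to each point of $\mathcal P_l$ a nearest point of $\mathcal P_{l-1}$ as its parent. Let $\pi_{l-1}(x)$ be the parent of $\pi_l(x)$. Then
$$\rho_W(\pi_l(x),\pi_{l-1}(x))\le2^{-l}s/8,\qquad\rho_W(x,\pi_0(x))\le s/8.$$

Sort $F$ lexicographically by $(\pi_0,\dots,\pi_{l_0})$. Since $\pi_l$ determines $\pi_0,\dots,\pi_{l-1}$, the non-empty fibres of each $\pi_l$ are intervals of this order. For every $l$, cut the order after every $2^{(p+1)l}$-th fibre of $\pi_l$. The resulting intervals are the blocks.

Each block ends with a cut, so their number is at most
$$\sum_l|\mathcal P_l|\,2^{-(p+1)l}\le2\cdot16^pD(A,s).$$
On each block, $\pi_l$ takes at most $2^{(p+1)l}$ values. In particular $\pi_0$ is constant there, so the diameter is at most $s/4$.

**The error.** Let $\bar\xi_z$ be the mean noise at entry $z$, and put $\zeta=\sum_{z\in W}\bar\xi_z\psi(z)$. From the definition of $V$,
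$$\mu(x)-h(x)=-\langle\psi(x),V^{-1/2}h\rangle+Z(x),\qquad Z(x)=\langle\psi(x),\zeta\rangle.\tag{8}$$
The first term has absolute value at most $s$ on $F$. Since $\sum_z\psi(z)\otimes\psi(z)\preceq I$, the variable $\langle v,\zeta\rangle$ is sub-Gaussian with variance proxy $\|v\|^2/m$ for each fixed $v$.

Write $Z(x)=Z(\pi_0(x))+\sum_{l=1}^{l_0}[Z(\pi_l(x))-Z(\pi_{l-1}(x))]$. The term of level $l\ge0$ has variance proxy at most $(2^{-l}s)^2/m$ and depends on $x$ only through $\pi_l(x)$. Let $X_{b,l}$ be its maximum absolute value on block $b$, divided by $2^{-l}s$. Bounding a maximum by a sum,
$$\mathbb Ee^{mX_{b,l}}\le2\cdot2^{(p+1)l}e^{m/2}.$$

Put $Z_b=\max_{x\in b}|Z(x)|/(2s)$, so that $Z_b\le\sum_l2^{-l-1}X_{b,l}$. Both $\sum_l2^{-l-1}$ and $\sum_ll\,2^{-l-1}$ are at most $1$, so Hölder's inequality gives
$$\mathbb Ee^{mZ_b}\le2^{p+2}e^{m/2}.$$
By convexity, the same bound holds for the average $\bar Z$ of $Z_b$ over $\mathcal I$. For $t\ge1$, Markov's inequality yields
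$$\mathbb P\big(\bar Z>(p+3)t\big)\le2^{p+2}e^{m/2-m(p+3)t}\le e^{-mt}.$$
The lemma follows from $E_b\le s+2sZ_b$. ∎

## C Proof of Lemma 3.5

**Scores.** Let $q$ be the rejection probability at $x$, and put $\chi=1+e^{B_g}$. The term $+1/j$ occurs in $Y$ exactly when the first $j$ answers are rejections. The term $-1/j$ occurs exactly when they are acceptances. Hence
$$\mathbb EY=\sum_{j\ge1}\frac{q^j-(1-q)^j}{j}=\log\frac q{1-q}=g(x).$$
Since $|g(x)|\le B_g$, we have $\mathbb P(K\ge j)=q^j+(1-q)^j\le(1-1/\chi)^{j-1}$. Comparison with a geometric variable gives
$$\mathbb Ee^{K/(2\chi)}\le\frac{1/\chi}{e^{-1/(2\chi)}-1+1/\chi}\le2.\tag{9}$$
By Cauchy–Schwarz, $Y^2\le2K$. Therefore $\mathbb Ee^{Y^2/(4\chi)}\le2$, and so $\mathbb EY^{2j}\le j!\,(4\chi)^j$. Symmetrisation and $(2j)!\ge2^j(j!)^2$ give
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\sum_{j\ge0}\frac{(2\lambda)^{2j}\,\mathbb EY^{2j}}{(2j)!}\le e^{8\chi\lambda^2}.$$
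Put $B=4\sqrt\chi\ge B_g$. Then $Y/B$ is an observation of $h=g/B$ with $1$-sub-Gaussian noise, and $\|h\|_{k_g}\le1$.

**Procedure.** Let $s=g_{\rm thr}/(2aB)$, where $a=2p+7$ if $k_g$ is regular and $a=3$ otherwise. We choose below a design $W$ with $\sigma_W\le s$ on $\mathcal X$, and an integer $m\ge L$. Collect $m$ scores at each entry of $W$, compute $\mu$ from the scores divided by $B$, and return $\hat g=B\mu$.

Each score uses $K+1$ labels. If $W$ is non-empty, then $m|W|\ge L$. By (9) and Markov's inequality, the run lengths sum to at most $4\chi m|W|$ except with probability $e^{-L}$. In that case $Q^g\le5\chi m|W|$. It remains to bound $|W|$, and to show that $\|\mu-h\|_\infty\le as$ except with probability $e^{-L}$.

**Regular kernels.** Put $D=D_g(\mathcal X,s)$ and start from the empty design. For $j=0,1,\dots$, while $2^{-j}>s$, take a maximal $2^{-j}/4$-separated subset of $\mathcal X$ in the current $\rho_W$, and append $16\cdot4^j$ copies of each of its points. By (1) and induction, $\sigma_W\le2^{-j}$ on $\mathcal X$ at the start of round $j$. So each subset has at most $4^pD$ points, and $|W|\le22\cdot4^pD/s^2$.

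Take $m=L+\lceil\log(2\cdot16^pD)\rceil$. For every finite $F\subset\mathcal X$, Lemma 3.4 and a union bound over single blocks give $\mathbb P(\max_F|\mu-h|>as)\le e^{-L}$. Let $F$ increase to a countable dense set and use continuity.

**Other kernels.** Append a point with $\sigma_W>s$ for as long as one exists. To see that this stops, cover $\mathcal X$ by finitely many sets whose images under $\phi$ have diameter at most $s/2$. By (1), none of them receives more than $\lceil4/s^2\rceil$ points.

Let $N=|W|$. Each added point multiplies $\det V$ by at least $1+s^2$. Hence $\gamma^g_N\ge\frac N2\log(1+s^2)$, which gives $N\le4\gamma_N^g/s^2$.

Take $m=L+\lceil\gamma_N^g\rceil$. The self-normalised inequality [5, Theorem 1], applied in the span of the design features, states that $\|\zeta\|^2\le\frac2m(\frac12\log\det V+L)$ with probability at least $1-e^{-L}$. The right side is at most $2$. By (8), $\|\mu-h\|_\infty\le(1+\sqrt2)s\le as$. ∎

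## D Proof of Theorem 4.1

Put $f_j=\min_{F_j}f$ and $c=4a+12$. Then $f_0\le\min_Af+\Delta$ and $f_0\le f_1\le\dots\le f_J$. In D.1–D.3 we fix a phase $j$, condition on the earlier phases, and write $s=s_j$, $M=M_j$ and $m=L_j$.

### D.1 Deviations within a Phase

Let $b^\circ$ be a block containing a minimiser $x^\circ$ of $f$ on $F_j$. Let $b^*$ be a block whose leader has the smallest value of $f$.

Without changing the law of the run, we may draw the contest noise of each leader from its own i.i.d. sequence, with partial sums $S_b(i)$. Ville's inequality for the supermartingales $\exp(\pm2\lambda S_b(i)-2\lambda^2i)$ gives, for each sign and all $\lambda,y>0$,
$$\mathbb P\big(\exists i:\ \pm S_b(i)>y+\lambda i\big)\le e^{-2\lambda y}.\tag{10}$$
Define
$$\Gamma=\sup_{i\ge1}\frac{S_{b^*}(i)-m/s}{i},\qquad Y_b=\sup_{i\ge0}\big(-S_b(i)-is\big)\ge0.$$
Let $\bar\xi$ be the mean noise of the first $n_j$ contest evaluations, and put
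$$U_j=\max\Big\{1,\ \frac{E_{b^\circ}}{as},\ \frac{\sum_bE_b}{Mas},\ \frac\Gamma s,\ \frac{s\sum_bY_b}{Mm},\ \frac{|\bar\xi|}{2s}\Big\}.$$

For $t\ge1$, we bound the probability that each random entry exceeds $t$.

- For each of the two entries involving $E_b$, Lemma 3.4 gives $e^{-mt}$.
- For $\Gamma$, inequality (10) gives $e^{-2mt}$.
- By (10), $\mathbb Ee^{sY_b}\le2$. Convexity and Markov's inequality give $2e^{-mt}$ for the entry involving $Y_b$.
- For $\bar\xi$, the sub-Gaussian tail bound gives $2e^{-2Mmt^2}\le e^{-mt}$.

Thus $\mathbb P(U_j>t)\le6e^{-L_jt}$ for all $t\ge1$. It follows that
$$\mathbb P(U_j>1)\le6e^{-L_j},\qquad\mathbb EU_j\le4,\qquad\mathbb E\big[U_j\mathbf 1\{U_j>1\}\big]\le12e^{-L_j}.\tag{11}$$

### D.2 Regret of the Contest

Put $G_b=f(z_b)-f(z_{b^*})\in[0,2]$. The index of $b^*$ never exceeds $f(z_{b^*})+U_js$. If $b$ is selected after it has been evaluated $i\ge1$ times, then its index is no larger than that of $b^*$, so
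$$iG_b\le iU_js+m/s-S_b(i)\le2iU_js+m/s+Y_b.$$
Hence $N_bG_b\le2+2N_bU_js+m/s+Y_b$ at all times. Also
$$f(z_{b^*})\le f(z_{b^\circ})\le\mu_j(z_{b^\circ})+E_{b^\circ}\le\mu_j(x^\circ)+E_{b^\circ}\le f_j+2aU_js.$$
Summing over $b$, after any number $n$ of contest evaluations,
$$\sum_bN_b\big(f(z_b)-f_j\big)\le U_j\big((2a+2)ns+4Mm/s\big).\tag{12}$$
For $n=n_j$, the right side equals $\frac c2U_jn_js$. Therefore
$$f_j-2U_js\le\theta_j\le f_j+(2a+8)U_js.\tag{13}$$

### D.3 Effect of Elimination

Let $j<J$. If $U_j=1$, then by (13)
$$\mu_j(z_{b^\circ})\le\mu_j(x^\circ)\le f_j+as\le\theta_j+(a+2)s.$$
So $b^\circ$ is kept and $f_{j+1}=f_j$.

In every case, the leaders with $N_b\ge n_j/(2M)$ account for at least half of the contest. By (12), one of them has $f(z_b)-f_j\le cU_js$. Hence
$$f_{j+1}-f_j\le c\,s_jU_j\mathbf 1\{U_j>1\}.\tag{14}$$

By (12) again, the gaps $f(z_b)-f_j$ of these frequently evaluated leaders sum to at most $cU_jMs$. By (13), a leader kept by the threshold rule has gap at most $E_b+(3a+10)U_js$, and these gaps also sum to at most $cU_jMs$. Each kept leader is appended $16/s^2$ times. The entries $z$ appended in phase $j$ therefore satisfy
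$$\sum_z\big(f(z)-f_j\big)\le32c\,U_jM_j2^j.\tag{15}$$

### D.4 Cumulative Regret

Every evaluated point $x$ is a leader of some phase $i$, either in that phase's contest or as a design entry appended in that phase. Its regret is at most
$$\big(f(x)-f_i\big)+(f_J-f_0)+\Delta.$$
The first term is non-negative, so its sum can only grow if we complete the unfinished phases.

Phase $j$ evaluates each earlier design entry $L_j$ times. Also $M_j\le\bar M:=2\cdot16^pD_f(A,\Delta)$. By (12), (14) and (15), for all $t$,
$$R^A_t\le33c\bar M\sum_{j=0}^JL_j\sum_{i\le j}U_i2^i+t\Big(\Delta+cU_J\Delta+c\sum_{j<J}s_jU_j\mathbf 1\{U_j>1\}\Big).\tag{16}$$
Moreover,
$$\sum_{j\le J}L_j\sum_{i\le j}2^i\le2^{J+1}\sum_{l\ge0}(L+l)2^{-l}\le8L/\Delta.$$

By (11), all $U_j$ equal $1$ except with probability $6e^{-L}/(1-e^{-1})\le10e^{-L}$. This gives the high-probability bound.

For the expectation, use $\mathbb EU_j\le4$ in (16), together with
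$$\sum_{j<J}s_j\,\mathbb E\big[U_j\mathbf 1\{U_j>1\}\big]\le12e^{-L}\Delta\sum_{l\ge1}(2/e)^l\le13\Delta.$$
Both claims hold with $C_p=2112\,c\cdot16^p$. ∎

## E Proofs of Theorem 4.2 and Table 1

Under either (3) or (4), $\mathsf R(A,t)$ is non-decreasing in $A$ and is at least $8\sqrt{tL}$. With probability at least $1-10e^{-L}$, it bounds the regret relative to $\min_Af$ of $\mathrm{Opt}(A,t)$ at every time up to $t$.

With probability at least $1-36e^{-L}\ge1-\delta$, all of the following hold.

- The conclusion of Lemma 3.5 holds (failure probability $2e^{-L}$).
- Each of the at most three runs of $\mathrm{Opt}$ obeys its bound ($30e^{-L}$, by conditioning on the past at the start of each run).
- The mean noise of the audit has absolute value at most $\sqrt{2L/n}=\kappa/T$ ($2e^{-L}$).
- All partial sums of the noise in the trust step have absolute value at most $\sqrt{2TL}\le\kappa$ ($2e^{-L}$, by the maximal sub-Gaussian inequality).

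We work on this event. Part (a) is immediate, and it implies $\mathcal X_0^g\subset\hat A\subset\mathcal X^g$. We also have
$$-\kappa/T\le\theta-f^\star\le\mathsf R(\mathcal X,n)/n+\kappa/T.\tag{17}$$

**No harm.** The stopping rule has not fired before the last evaluation of the trust step, and that evaluation has regret at most $2$. Write
$$f(x_t)-f^\star=(y_t-\theta)-\xi_t+(\theta-f^\star).$$
By (17), the regret of the trust step is at most
$$\big(\mathsf R(\mathcal X,T)+2\kappa\big)+\kappa+\Big(\frac{T-n}{n}\mathsf R(\mathcal X,n)+\kappa\Big)+2.$$
The audit adds at most $\mathsf R(\mathcal X,n)$, and the fall-back adds at most $\mathsf R(\mathcal X,T)$. Finally, $4\kappa+2\le8\frac Tn\sqrt{nL}\le\frac Tn\mathsf R(\mathcal X,n)$. This proves (b).

**Acceleration.** If the expert is helpful, then $\min_{\hat A}f=f^\star$. By (17), every partial sum of $y_t-\theta$ in the trust step is at most $\mathsf R(\hat A,T)+2\kappa\le\mathsf R(\mathcal X,T)+2\kappa$. So the stopping rule never fires. All evaluations after the audit lie in $\hat A\subset\mathcal X^g$, and their regret is at most $\mathsf R(\mathcal X^g,T)$. This proves (c). ∎

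**Kernel-specific bounds.** For $t\ge L$, insert Lemma 3.3 into (3), with $\Delta$ within a factor $2$ of
$$\sqrt{L/t},\qquad\min\Big\{1,\sqrt{L\Lambda(t/L)^d/t}\Big\},\qquad(L/t)^\alpha$$
for the linear, SE and Matérn kernels respectively. This bounds $\mathsf R(\mathcal X,t)$ by a constant times $\sqrt{tL}$, $\sqrt{tL\Lambda(t/L)^d}$ and $t^{1-\alpha}L^\alpha$. Part (b) then gives the regret row of Table 1, with factors $\eta$, $\eta$ and $\eta^{2\alpha}$. The label row follows from (2).

## F Proofs of Theorem 4.3 and Corollary 4.4

### F.1 Hard Instances

**Lemma F.1.** *Let $k$ be SE or Matérn, and let $B>0$ and $x_0\in\mathcal X=[0,1]^d$. For all sufficiently small $\epsilon$, there are functions $f_0,h_1,\dots,h_M$ of RKHS norm at most $B/2$, with $M\ge cD(\mathcal X,\epsilon)$, such that $G=f_0-f_0(x_0)$ satisfies*
$$0\le G\le\epsilon,\qquad\sum_ih_i^2\le C_0^2G^2,\qquad\max_{\mathcal X}h_i\ge2\epsilon\ \text{ for every } i.\tag{18}$$
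*The constants and the range of $\epsilon$ do not depend on $x_0$.*

*Proof for Matérn kernels.* Fix a smooth $\varphi$ supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. The squared RKHS norm of a function $h$ is a constant times $\int|\hat h(\omega)|^2(2\nu/\ell^2+\|\omega\|^2)^{\nu+d/2}d\omega$. By a change of variables, $\varphi_z=\varphi((\cdot-z)/w)$ has norm at most $C_1w^{-\nu}$ for $w\le1$.

Take $w=(4C_1\epsilon/B)^{1/\nu}$, and extend $x_0$ to a maximal $2w$-separated set $x_0,z_1,\dots,z_M$ in $\mathcal X$. Put $f_0=-\epsilon\varphi_{x_0}$ and $h_i=2\epsilon\varphi_{z_i}$. The supports are disjoint, so (18) holds with $C_0=2$. Maximality gives $M+1\ge(4w)^{-d}$.

*Proof for the SE kernel.* Put $E(x)=e^{-\|x\|^2/(2\ell^2)}$. The expansion
$$k(x,x')=E(x)E(x')\sum_\beta\frac{x^\beta x'^\beta}{\beta!\,\ell^{2|\beta|}}$$
shows that $\|E\sum_\beta c_\beta x^\beta\|_k^2\le\sum_\beta\beta!\,\ell^{2|\beta|}c_\beta^2$. Let $\vartheta(x)=E(x)\|x-x_0\|^2/d$, which takes values in $[0,1]$ on $\mathcal X$, and put $f_0=\epsilon\vartheta$. Its norm is at most $B/2$ for small $\epsilon$.

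For $n\ge4$, let $l_1,\dots,l_n$ be the Lagrange polynomials at the nodes $\frac12(1+\cos\frac{(2j-1)\pi}{2n})$. Discrete orthogonality of the Chebyshev polynomials $\mathsf T_i$ gives
$$\sum_jl_j(t)^2=\frac1n\Big(1+2\sum_{i=1}^{n-1}\mathsf T_i(2t-1)^2\Big)\le2\quad\text{on }[0,1].$$
At least $n/4$ nodes lie in each of $[0,\frac14]$ and $[\frac34,1]$. So the product grid contains $M\ge n^d/4$ points $z_i$ at distance at least $\frac14$ from $x_0$. At these points, $\vartheta\ge c_0:=e^{-d/(2\ell^2)}/(16d)$.

Let $P_i$ be the tensor-product Lagrange polynomial of $z_i$, and put $h_i=2\epsilon\vartheta P_i/c_0$. Since $P_i(z_i)=1$ and $\sum_iP_i^2\le2^d$, property (18) holds.

It remains to bound the norms. The polynomial $\|x-x_0\|^2P_i/d$ has degree at most $n+1$ in each variable and is bounded by $2^{d/2}$ on the cube. Its tensor Chebyshev coefficients are therefore at most $2^{3d/2}$ in absolute value. The absolute monomial coefficients of $\mathsf T_j(2t-1)$ sum to $\mathsf T_j(3)\le6^j$. Hence $\|h_i\|_k\le\epsilon\,e^{C_2n\log n}$ for a constant $C_2\ge1$.

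Take $n=\lfloor\Lambda(1/\epsilon)/(2C_2)\rfloor$. Then $\|h_i\|_k\le\epsilon(e^e/\epsilon)^{1/2}\le B/2$ for small $\epsilon$, and $M\ge c\Lambda(1/\epsilon)^d$. ∎

Both lower bounds use the following consequence of data processing. If an event has probability at least $1-\delta$ under $\mathbb P_0$ and at most $\delta\le1/4$ under $\mathbb P_i$, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge cL.\tag{19}$$

### F.2 Lower Bound on Labels

Apply Lemma F.1 to $k_g$, with $B=B_g$ and $\epsilon=g_{\rm thr}$. Halt the procedure if it requests more than $Q$ labels. Let $\mathbb P_0$ and $\mathbb P_i$ be the resulting laws for $g=0$ and $g=h_i$.

Consider the event that the procedure finishes with $\|\hat g\|_\infty\le\epsilon/2$. It has probability at least $1-\delta$ under $\mathbb P_0$ and at most $\delta$ under each $\mathbb P_i$. A label at $x$ contributes $\log\cosh(h_i(x)/2)\le h_i(x)^2/8$ to the divergence. The chain rule, (18) and (19) give
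$$cLM\le\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le QC_0^2\epsilon^2/8.$$
This proves Theorem 4.3(a). ∎

### F.3 Lower Bound on Regret

Apply Lemma F.1 to $k_f$, with $B=B_f$ and $x_0\in\mathcal X^g_0$, and put $f_i=f_0-h_i$. Suppose that with probability at least $1-\delta$, the regret is at most $R_1$ under $f_0$ and at most $R_2\ge R_1$ under each $f_i$. We claim that
$$R_2\ge\frac{T\epsilon}{1+C_0}\qquad\text{or}\qquad R_1\ge\frac{c\,ML}{\epsilon}.\tag{20}$$

Assume that the first alternative fails. The event $\mathcal E=\{\sum_{t\le T}G(x_t)\le R_1\}$ has probability at least $1-\delta$ under $f_0$. By (18), $\min f_i\le f_0(x_0)-\epsilon$ and $f_i\ge f_0(x_0)-C_0G$. On $\mathcal E$, the regret for $f_i$ is therefore at least $T\epsilon-C_0R_1>R_2$. So $\mathcal E$ has probability at most $\delta$ under $f_i$.

Halt the algorithm just before any evaluation that would take $\sum_tG(x_t)$ above $R_1$. The event $\mathcal E$ is determined by the halted run, so (19) applies to its laws $\mathbb P_0$ and $\mathbb P_i$. Labels contribute no divergence, because $g$ is fixed. Summing over the evaluations of the halted run and using $G^2\le\epsilon G$,
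$$cLM\le\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac1{2\sigma^2}\mathbb E_0\sum_t\sum_ih_i(x_t)^2\le\frac{C_0^2\,\epsilon R_1}{2\sigma^2}.$$
This proves (20).

The expert is helpful for $f_0$, so we may take $R_1=R_{\rm help}$ and $R_2=R_{\rm adv}$. This gives the alternative in Theorem 4.3(b). For its last sentence, take $\epsilon=(L/T)^\alpha$ for Matérn kernels and $\epsilon=\sqrt{L\Lambda(T/L)^d/T}$ for the SE kernel. In both cases $D_f(\mathcal X,\epsilon)L/\epsilon\ge cT\epsilon$, and hence $R_{\rm adv}\ge c'T\epsilon$. ∎

### F.4 The Matérn Trade-off

**Upper bounds.** For large $T$, Appendix E gives
$$\frac Tn\mathsf R(\mathcal X,n)\le C\eta^{2\alpha}R_T^\star=CHR^\star_T,\qquad\mathsf R(\mathcal X,n)\le C\eta^{-2(1-\alpha)}R^\star_T=CH^{-1-d/\nu}R^\star_T.$$

The compact set $\mathcal X^g$ contains a relative neighbourhood of a point of $\mathcal X_0^g$, so $v=\operatorname{vol}(\mathcal X^g)>0$. The volume of its $h$-neighbourhood tends to $v$ as $h\to0$. A packing argument therefore gives $\mathcal N(\mathcal X^g,h)\le C_dvh^{-d}$ for small $h$. Taking $\Delta$ within a factor $2$ of $(vL/T)^\alpha$ in (3) yields $\mathsf R(\mathcal X^g,T)\le Cv^\alpha R_T^\star$ for large $T$. Now apply Theorem 4.2.

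**Lower bounds.** In Theorem 4.3(b), take $\epsilon=2HR^\star_T/(cT)$, which is at most $\epsilon_0$ for large $T$. The first alternative contradicts $R_{\rm adv}\le HR_T^\star$. The second gives $R_{\rm help}\ge c'H^{-1-d/\nu}R_T^\star$.

If $v_0=\operatorname{vol}(\mathcal X_0^g)>0$, repeat the Matérn construction of Lemma F.1 with a maximal separated subset of $\mathcal X^g_0$ in place of $\mathcal X$. Then $M+1\ge v_0(4w)^{-d}$. Each $f_i$ is minimised at $z_i\in\mathcal X_0^g$, so (20) applies with $R_1=R_2=R_{\rm help}$. The choice $\epsilon=(v_0L/T)^\alpha$ gives $R_{\rm help}\ge c'v_0^\alpha R^\star_T$ for large $T$. Averaging the two lower bounds completes the proof. ∎
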